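# How Much Can a Portfolio Target Explain? Sharp Limits for Metric Dependence Screening of Conditionally Independent Assets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric dependence screening (MDS) ranks assets by the share of Fréchet variation in their return–volatility objects that a scalar target explains. Its guarantees assume a minimum signal, yet the target is a portfolio of the assets being screened. We determine how much idiosyncratic signal such a target can supply when the assets are independent and sub-Gaussian given a market state. For the Sharpe sorted, value weighted top decile target, under density and moment bounds, the explained idiosyncratic variation summed over all $p$ assets is bounded uniformly in $p$ and in the capitalizations. For conditionally Gaussian returns with volatilities bounded above and below, convex targets obey an iterated logarithm bound. In particular, for independent standard normal returns, the largest sum of scores over targets that choose the best long only portfolio in hindsight, net of costs, is $(2+o(1))\log\log p$. Finally, with the decile target, i.i.d. days and a fixed capitalization ranking, every marginal rule needs order $p\log p$ days to separate the assets from conditionally independent copies of themselves. MDS attains this order in a Gaussian example.

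## 1. Introduction

Portfolio weights are hard to estimate for thousands of stocks, so the universe is often reduced first by a marginal screen in the sense of Fan and Lv (2008). Wang et al. (2022) screen against the return of the stocks with the best high frequency Sharpe ratios of the day. Chen, He and Chen (2026), henceforth CHC, keep this target and describe each asset by its return and its intraday volatility curve. They rank assets by the explained variation coefficient of He, Chen and Chen (2026). If every active asset has a score of order at least $n^{-\tau}$, where $n$ is the number of days, their guarantees allow $\log p$ to grow as a power of $n$.

That theory treats the target as given. It leaves open whether a target built from the assets can deliver the assumed signal. The answer depends on the direction of the score. When independent features explain a response, orthogonality makes their explained variance ratios sum to at most one. Bounds of this kind control the size of the screened set (Fan, Feng and Song, 2011). In MDS the target explains the assets, and no such bound holds in general. One real number can encode the entire panel, in which case all $p$ scores equal one.

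The closest earlier results obtain a bound by limiting the resolution of the target. For independent standard normal returns $R$, the sum of scores is $\operatorname{tr}\operatorname{Cov}\{\mathbb E(R\mid Y)\}$, the trace of the sliced inverse regression matrix of Li (1991). It is also the trace of the Fisher information that $Y$ retains about the mean of $R$. Barnes, Han and Özgür (2020) bound it by $O(\log M)$ when $Y$ takes $M$ values. Huang, Tian and Lin (2023, Theorem 2) bound the $d$th eigenvalue by $O(d^{-1}\log d)$ under a stability condition with $O(d)$ slices, and show that this is tight. In recent screening work, Xu et al. (2026) adjust Fréchet screening for common factors, and Zhu (2026) proves a list size lower bound for continuous time regression. We know of no previous analysis of the signal supplied by a portfolio target.

We allow the target unlimited resolution and assume no smoothness of the inverse regression curves. Throughout, the assets are independent and sub-Gaussian given a market state. There are three contributions.

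- **Structurally**, under density and moment bounds, the CHC target explains only a constant amount of idiosyncratic variation in the whole panel, returns and curves together. The capitalizations may be arbitrarily unequal.

- **Theoretically**, for conditionally Gaussian returns with volatilities bounded above and below, a convex target explains $O(\log\log\Gamma)$. Here $\Gamma$ is a large upper bound on the target's peak density times its standard deviation. The bound is dimension free. For standard normal returns the sharp leading constant is $2$, and long only portfolio targets attain it.

- **Operationally**, for the CHC target with i.i.d. days and a fixed capitalization ranking, marginal screening needs order $p\log p$ days to tell the assets from copies that share only their exposure to the market state. The bound covers every marginal rule, so a better estimator, metric or slicing scheme cannot improve it.

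Section 2 fixes the objects and targets. Section 3 states the assumptions and theorems, Section 4 gives the matching examples, and Section 5 concludes. The theorems are proved in the Appendix.

## 2. Methodology

### 2.1. Setup: objects and target

#### 2.1.1. Asset covariate $X$

We suppress the day index. Asset $k$ has a record $\xi_k$, which may contain its whole intraday path. The record determines the return $R_k$, the volatility curve $v_k:\mathcal U\to[0,\bar v]$ and the realized volatility $D_k=\sqrt{RV_k}>0$. As in CHC, the covariate is $X_k=(R_k,v_k)$. It lies in the Hilbert space $\mathbb H$ with norm
$$\|(r,v)\|^2=r^2+w\int_{\mathcal U}v^2\,d\mu_{\mathcal U},$$
where $w>0$ and $\mu_{\mathcal U}$ is a finite measure. We allow unbounded returns and require no regularity of the curves.

A random element $F$ describes the market state. It contains any common factors, the benchmark return $R_M$ and the capitalizations $c_1,\dots,c_p>0$. All random elements take values in standard Borel spaces.

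#### 2.1.2. Portfolio targets $Y$

Let $p\ge10$, $q=\lfloor p/10\rfloor$ and $S_k=(R_k-R_M)/D_k$. Let $\mathcal H$ index the $q$ largest positive Sharpe ratios $S_k$, or all positive ones if there are fewer than $q$. The *decile target* of CHC is
$$Y=\frac{\sum_{k\in\mathcal H}c_kR_k}{\sum_{k\in\mathcal H}c_k},\tag{1}$$
with $Y=R_M$ if $\mathcal H$ is empty. In general it is a discontinuous function of the returns.

We also study *convex targets* $Y=f(R_1,\dots,R_p)$, where $f$ is finite and convex and may depend on $F$. They include the *hindsight targets*
$$Y=\sup_{\omega\in\mathcal W}\{\omega^\top R-\operatorname{cost}(\omega)\}.\tag{2}$$
Here $\mathcal W$ is any nonempty menu of fully invested long only portfolios, and the cost is finite and nonnegative. Examples are a fixed index, the best single stock, the mean of the $q$ best returns, and the optimized mean-variance criterion with realized returns in place of means.

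### 2.2. Metric dependence screening

#### 2.2.1. Population coefficient

In a Hilbert space Fréchet means are expectations. The MDS score is therefore
$$\rho^k=\frac{\mathbb E\|\mathbb E(X_k\mid Y)-\mathbb EX_k\|^2}{V^k},\qquad V^k=\mathbb E\|X_k-\mathbb EX_k\|^2.$$
Put $\varepsilon_k=X_k-\mathbb E(X_k\mid F)$. Our main quantity is the total explained idiosyncratic variation
$$\mathcal B(Y)=\sum_{k=1}^p\mathbb E\|\mathbb E(\varepsilon_k\mid Y,F)\|^2 .$$
If $F$ is constant, then $\mathcal B(Y)=\sum_kV^k\rho^k$.

To interpret $\mathcal B$ in general, give each asset a *twin* $\xi_k'$. Given $F$, the twin is an independent copy of $\xi_k$, and it does not enter the target. This is the device used in conditional randomization tests (Candès et al., 2018). The twin's score $\rho^k_\circ$ reflects only exposure to the market state. Since $\mathbb E(X_k\mid Y)-\mathbb E(X_k'\mid Y)=\mathbb E(\varepsilon_k\mid Y)$, the triangle and Jensen inequalities give
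$$\sum_{k=1}^pV^k\Bigl(\sqrt{\rho^k}-\sqrt{\rho^k_\circ}\Bigr)^2\le\mathcal B(Y).\tag{3}$$

#### 2.2.2. Screening rules

A *marginal rule* retains asset $k$ with a probability $\psi_k$ that is any measurable function of $(\xi_{k,t},Y_t,F_t)_{t\le n}$. Thresholded MDS is a marginal rule, with latent or estimated curves and with fixed or empirical slices. So is thresholding any other dependence measure between an asset and the target.

Let $\pi_k=\mathbb E\psi_k$, and let $\pi_k'$ be the same expectation when the rule is applied to the twin. The expected numbers of retained assets and retained twins are
$$N=\sum_k\pi_k,\qquad N'=\sum_k\pi_k'.$$

## 3. Theoretical properties

Each assumption below concerns the conditional law given $F$ and holds almost surely with nonrandom constants. We write $\log_+x=\max(\log x,0)$ and $x_-=\max(-x,0)$. The constant $C$ may change from line to line.

**Assumption 1.** The records $\xi_1,\dots,\xi_p$ are independent, and $\mathbb E\,e^{\langle\theta,\varepsilon_k\rangle}\le e^{\varsigma^2\|\theta\|^2/2}$ for all $k$ and all $\theta\in\mathbb H$.

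On the bounded space used by CHC, the second condition follows from Hoeffding's lemma.

For the decile target we need the Sharpe ratios to be regular near the selection cutoff. Put $\zeta_k=(v_k,D_k)$.

**Assumption 2.** There are $K\ge1$ and $b>0$ such that, for every $k$:

1. $\mathbb E(R_k-R_M)^2\le K$, and $R_k$ has a conditional density $g_k(\cdot\mid\zeta_k)$ with $\mathbb E\log_+g_k(R_k\mid\zeta_k)\le K$;
2. for $s\in[0,b]$, the density of $S_k$ at $s$ lies in $[1/K,K]$, and $\mathbb E(D_k\mid S_k=s)\le K$;
3. $1/K\le\Pr(S_k>b)\le1/40$.

For convex targets we use a stochastic volatility model without leverage.

**Assumption 3.** $R_k=a_k+\sigma_kZ_k$, where $a_k$ is determined by $F$, $\sigma_k\in[\underline\sigma,\bar\sigma]\subset(0,\infty)$ is determined by $(F,v_k)$, and $Z_k$ is standard normal and independent of $v_k$.

Assumption 2 requires neither Gaussianity nor identically distributed assets, and it places no restriction on the capitalizations. It follows from Assumption 3 if $D_k=\sigma_k$, as for continuously recorded prices, and $|a_k-R_M|$ is uniformly bounded.

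Our first result concerns the target that CHC use.

**Theorem 1.** *Under Assumptions 1 and 2, the decile target satisfies $\mathcal B(Y)\le C$ for all $p\ge10$ and all capitalizations. The constant depends only on $K$, $b$, $\varsigma$ and $w\bar v^2\mu_{\mathcal U}(\mathcal U)$.*

Suppose the $V^k$ are bounded below. By (3), at most $C/t$ assets have $(\sqrt{\rho^k}-\sqrt{\rho^k_\circ})^2\ge t$. If $F$ is constant, the minimum signal condition of CHC (their Assumption 6) therefore permits only $O(n^\tau)$ active assets, however large $p$ is.

The next theorem determines how much can be gained by moving to a convex target.

**Theorem 2.** *Let Assumptions 1 and 3 hold.*

*(a) Let $Y$ be a convex target. Suppose that, given $F$, it has a density whose supremum times the standard deviation of $Y$ is at most a constant $\Gamma$. Then, for an absolute constant $C_0$ and every $0<\eta\le\underline\sigma$,*
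$$\mathcal B(Y)\le2(\varsigma^2+\eta^2)\bigl\{\log(9+\log_+\Gamma)+\log(\bar\sigma/\eta)+C_0\bigr\}.$$
*In particular, $\mathcal B(Y)\le(2+o(1))\varsigma^2\log\log\Gamma$ as $\Gamma\to\infty$ with $\varsigma,\underline\sigma,\bar\sigma$ fixed, uniformly in $p$ and $f$.*

*(b) A hindsight target whose menu satisfies $\|\omega\|_2\le\Gamma_0/\sqrt p$ meets the condition in (a) with $\Gamma=\Gamma_0\bar\sigma/\underline\sigma$. One can always take $\Gamma_0=\sqrt p$.*

*(c) Let $F$ and the curves be constant, and let the returns be independent standard normal. The supremum of $\sum_k\rho^k$ over all $p$ and all targets in (a) is $(2+o(1))\log\log\Gamma$. As $p\to\infty$,*
$$\sup_{\text{hindsight targets}}\ \sum_{k=1}^p\rho^k=(2+o(1))\log\log p .$$

In the language of inverse regression, part (c) gives the asymptotically exact maximal trace of $\operatorname{Cov}\{\mathbb E(Z\mid f(Z))\}$ for a standard Gaussian vector $Z$ and a convex link $f$. Convexity is essential. A measure preserving isomorphism from Gaussian space onto $[0,1]$ has $\Gamma<1$ and trace $p$.

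The last theorem turns from population scores to arbitrary marginal procedures.

**Theorem 3.** *Let $Y$ be the decile target under Assumptions 1 and 2. Suppose the $n$ days are i.i.d. and the ranking of the capitalizations is nonrandom. There is $C=C(K,b)$ such that every marginal rule satisfies the following.*

*(a) If $N\ge C\log(np)$, then $N\log\{N/(6N')\}\le Cn$.*

*(b) $\displaystyle p^{-1}\sum_{k}|\pi_k-\pi_k'|\le C\sqrt{n/p}$.*

*In particular, for large $p$, a rule with $N\ge p/2$ and $N'\le\sqrt p$ requires $n\ge p\log p/C$.*

Part (b) also limits rank consistency. Given any marginal score, let $\psi_k$ be the conditional probability that it exceeds the score of a freshly drawn twin. By symmetry $\pi_k'\le1/2$. So a uniformly chosen asset outranks its twin with probability at most $1/2+C\sqrt{n/p}$. The MDS statistic is unchanged when a constant is added to the return coordinate. For MDS the same bound therefore holds even if the twins have arbitrarily poor expected returns.

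## 4. Extremal examples

In both examples $F$ is constant, $v_k\equiv\bar v$, and the returns are independent standard normal. Thus $\varsigma=\underline\sigma=\bar\sigma=1$ and $\mathcal B(Y)=\sum_k\rho^k$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

### 4.1. Hindsight target

The following menu holds different stocks at widely separated scales. The order of magnitude of the target then identifies a stock with an unusually large return.

**Proposition 1.** *For all large $\Gamma$ and all $p\ge\Gamma^2$, there is a hindsight target with $\|\omega\|_2\le\Gamma/\sqrt p$ on its menu and*
$$\sum_k\rho^k\ge(2-o(1))\log\log\Gamma ,$$
*where the $o(1)$ term is uniform in $p$.*

*Proof.* Put $\Lambda=\log\Gamma$ and $m=\lfloor\Lambda/(2\log\Lambda)\rfloor$. Then $\Lambda^m\le\sqrt\Gamma$ and $\log m\sim\log\log\Gamma$. Define $z$ by $1-\Phi(z)=(\log m)/m$, so that $z^2\sim2\log m$. For $i\le m$ put $\epsilon_i=\Gamma p^{-1/2}\Lambda^{-i}<1$.

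Let $\omega_0$ weight assets $m+1,\dots,p$ equally, at zero cost. Let $\omega_i=(1-\epsilon_i)\omega_0+\epsilon_ie_i$ have cost $z\epsilon_i$. All these portfolios satisfy
$$\|\omega\|_2^2\le2/p+\Gamma^2/(p\Lambda^2)\le\Gamma^2/p.$$
With $R_0=\omega_0^\top R$, the target is
$$Y=R_0+\max_{i\le m}\epsilon_i(R_i-z-R_0)_+ .$$
It differs from $Y^\circ=\max_{i\le m}\epsilon_i(R_i-z)_+$ by at most $2|R_0|$.

Let $i_*$ be the first $i\le m$ with $R_i>z$. It exists with probability at least $1-1/m$. Given $i_*$, the overshoot $R_{i_*}-z$ has density at most $\phi(z)/\{1-\Phi(z)\}\le z+1$. Together with Gaussian tail bounds, this shows that with probability $1-o(1)$ the index $i_*$ exists and
$$R_{i_*}-z\ge\Lambda^{-1/3},\qquad\max_{i\le m}R_i\le\Lambda^{1/3},\qquad|R_0|\le\Lambda/\sqrt p .$$
On this event $\Lambda^{-1/3}\le Y^\circ/\epsilon_{i_*}\le\Lambda^{1/3}$ and $|R_0|\le\Lambda\Gamma^{-1/2}\epsilon_{i_*}$. For large $\Gamma$, it follows that $Y$ lies in the $i_*$th of the disjoint intervals $(\epsilon_i\Lambda^{-1/2},\epsilon_i\Lambda^{1/2})$.

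Set $u(Y)=e_i$ on the $i$th interval and $u(Y)=0$ elsewhere. By Cauchy–Schwarz,
$$\Bigl(\sum_k\rho^k\Bigr)^{1/2}\ge\mathbb E\{R^\top u(Y)\}\ge(1-o(1))z-o(1)\Bigl(\mathbb E\max_{i\le m}R_i^2\Bigr)^{1/2}.$$
Since $\mathbb E\max_{i\le m}R_i^2=O(\log m)$, the right side is $(1-o(1))\sqrt{2\log m}$. ∎

### 4.2. Decile target

Now take $D_k=1$, $R_M=0$ and equal capitalizations, and screen the $p$ assets together with their $p$ twins. The twins have score zero.

**Proposition 2.** *For large $p$, every asset satisfies $1/(Cp)\le\rho^k\le1/p$. If $n\ge Cp\log p$ and the days are i.i.d., then MDS with two suitable slices and a suitable threshold retains all assets and no twin, with probability at least $1-1/p$.*

*Proof.* Let $\bar R$ be the cross sectional mean. By symmetry $\mathbb E(R_k\mid Y)=\mathbb E(\bar R\mid Y)$, so $\rho^k\le1/p$.

Let $Y^\circ$ be the mean of the $q$ largest returns, and let $y^*$ be its median. We have $Y=Y^\circ$ unless fewer than $q$ returns are positive, an event of probability at most $e^{-p/C}$. Since $Y^\circ$ is $q^{-1/2}$-Lipschitz, the Gaussian Poincaré inequality gives $\operatorname{Var}Y^\circ\le1/q$, and hence $\mathbb E(Y^\circ-y^*)^2\le2/q$.

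The variable $\Delta=Y^\circ-\bar R$ is independent of $\bar R$, so $\mathbb E(\Delta-y^*)^2\le2/q\le40/p$. By symmetry and Jensen's inequality,
$$\mathbb E\{R_k\operatorname{sign}(Y^\circ-y^*)\}=\frac2{\sqrt p}\,\mathbb E\,\phi\bigl(\sqrt p\,(y^*-\Delta)\bigr)\ge\frac{2\phi(\sqrt{40})}{\sqrt p}.$$
Hence $U=\operatorname{sign}(Y-y^*)$ has variance $1-o(1)$, and its correlation with each $R_k$ is at least $\phi(\sqrt{40})/\sqrt p$ for large $p$. This gives the lower bound on $\rho^k$.

With the target sliced at $y^*$, the empirical MDS score is the squared sample correlation between the return and $U$. Apply Bernstein's inequality to the sample means of $U$, $R_k$, $R_k^2$ and $R_kU$, and likewise for the twins. With probability at least $1-1/p$, all $2p$ sample correlations are within $C\sqrt{(\log p)/n}$ of their population values. The threshold $\phi(\sqrt{40})^2/(4p)$ then separates the two groups. ∎

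Thus the constant order in Theorem 1 and the order $p\log p$ in Theorem 3 are both attained.

## 5. Conclusion

Under our assumptions, the construction of the target limits MDS before any estimation takes place. The decile target explains a bounded total of idiosyncratic variation. For standard normal returns, the best hindsight target raises that total only to $(2+o(1))\log\log p$. With the decile target and $n\ll p$, a marginal screen treats a typical asset almost exactly as it treats a copy with the same market exposure.

These results do not contradict the theorems of CHC or explain their backtest. Scores driven by common factors can be large, and they may be useful for allocation. Our model treats the benchmark return and the capitalizations as part of the market state, and it excludes atoms caused by price limits or ticks. Relaxing these restrictions, and extending Theorem 2 beyond conditionally Gaussian returns, remain open.

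## Appendix: Proofs

We write $I$ for mutual information and $h$ for differential entropy. In Sections A.1–A.3 we fix the value of $F$. All bounds are uniform in that value and can be averaged over it.

### A.1. From information to explained variation

Let $G_1,\dots,G_p$ be independent standard normals, independent of the records. Define the blurred objects $\widetilde X_k=(R_k+\eta G_k,v_k)$. The following argument is the standard entropy proof of a level one inequality (Impagliazzo, Moore and Russell, 2014; Barnes and Özgür, 2021). The blur is needed because $I(X;Y)$ is typically infinite.

**Lemma 1.** *Under Assumption 1, every function $U$ of the records satisfies*
$$\sum_k\mathbb E\|\mathbb E(\varepsilon_k\mid U)\|^2\le2(\varsigma^2+\eta^2)\,I(\widetilde X;U).$$

*Proof.* The blur is independent of $U$, so $m(U):=\mathbb E(\varepsilon\mid U)=\mathbb E(\widetilde X-\mathbb E\widetilde X\mid U)$. For $\theta\in\mathbb H^p$, the Donsker–Varadhan inequality and independence give
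$$\langle\theta,m(u)\rangle\le\mathrm{KL}(P_{\widetilde X\mid U=u}\,\|\,P_{\widetilde X})+(\varsigma^2+\eta^2)\|\theta\|^2/2 .$$
Take $\theta=m(u)/(\varsigma^2+\eta^2)$ and average over $u$. ∎

### A.2. Proof of Theorem 1

Order the assets so that $c_1\ge\dots\ge c_p$. By subtracting a constant from all returns, assume $R_M=0$. Let $T$ be the positive part of the $(q+1)$th largest Sharpe ratio. Ties have probability zero, so $\mathcal H=\{k:S_k>T\}$.

For $1\le j\le p$ define
$$\mathcal E=\{T\le b,\ \mathcal H\cap\{1,\dots,j\}\ne\emptyset\}.$$
Let $Y^{(j)}$ equal $Y$ on $\mathcal E$ and an extra symbol $\dagger$ otherwise.

**Lemma 2.** *Let $A\subseteq\{1,\dots,p\}$ contain $1,\dots,j$ and at least one of any two consecutive indices. Put $O_k=(\zeta_k,R_k+G_k)$ for $k\in A$ and $O_k=\xi_k$ otherwise. Under Assumptions 1 and 2, with $C=C(K,b)$,*
$$\Pr(\mathcal E^c)\le2e^{-j/C},\qquad I(O;Y^{(j)})\le C .$$

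*Proof.* Let $B_k=\mathbf 1\{S_k>b\}$. Then $T\le b$ if and only if $\sum_kB_k\le q$, and in that case $B_k=1$ implies $k\in\mathcal H$. Since $\mathbb E\sum_kB_k\le q/2$, Chernoff's bound gives
$$\Pr(\mathcal E^c)\le e^{-q/6}+(1-1/K)^j.$$
This proves the first claim.

For the second, we show that the conditional and unconditional spreads of $Y$ are comparable. For a set $S$, write $c_S=(c_k)_{k\in S}$.

*Step 1: a lower bound on the conditional entropy.* Let $\mathcal G$ be generated by $\mathcal H$ and the records of the assets outside $\mathcal H$. Since $T=\max(0,\max_{l\notin\mathcal H}S_l)$, both $T$ and $\mathcal E$ are $\mathcal G$-measurable.

For a fixed set $S$, the event $\mathcal H=S$ constrains the records in $S$ only through the inequalities $S_k>\max(0,\max_{l\notin S}S_l)$. Given $\mathcal G$, the selected records are therefore independent, with laws $Q_k=P_k(\cdot\mid S_k>T)$. Here $P_k$ is the law of $\xi_k$ and $T$ is held fixed. On $\mathcal E$ we have $dQ_k/dP_k\le K$. Assumption 2 then gives
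$$h_{Q_k}(R_k\mid\zeta_k)\ge-\mathrm{KL}(Q_k\|P_k)-\mathbb E_{Q_k}\log_+g_k(R_k\mid\zeta_k)\ge-\log K-K^2 .$$
Since $\mathbb E_{Q_k}R_k^2\le K^2$, the Gaussian channel bound gives $I_{Q_k}(R_k;R_k+G_k\mid\zeta_k)\le\frac12\log(1+K^2)$. Hence $h_{Q_k}(R_k\mid O_k)\ge-C$ for $k\in\mathcal H\cap A$.

We use Lieb's form of the entropy power inequality (see Dembo, Cover and Thomas, 1991). For independent real variables $U_k$ with densities and finite variances, and weights $\theta_k\ge0$ summing to one, it states that $h(\sum_k\sqrt{\theta_k}U_k)\ge\sum_k\theta_kh(U_k)$.

Given $(\mathcal G,O)$, the target is a constant plus $\sum_{k\in\mathcal H\cap A}c_kR_k/\|c_{\mathcal H}\|_1$, and the summands are independent. The weights $\theta_k=c_k^2/\|c_{\mathcal H\cap A}\|_2^2$ are $\mathcal G$-measurable. Averaging over $O$ and then over $\mathcal G$ yields
$$h(Y\mid\mathcal G,O,\mathcal E)\ge\mathbb E\Bigl[\log\frac{\|c_{\mathcal H\cap A}\|_2}{\|c_{\mathcal H}\|_1}\Bigm|\mathcal E\Bigr]-C.\tag{4}$$

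*Step 2: a reference density.* Put
$$m_i=\sum_{k\ge i}c_k,\qquad s_i^2=\sum_{k\ge i}c_k^2,\qquad\lambda_i=s_i/m_i.$$
Let $t^*\in[0,b]$ be the least $t\ge0$ with $\sum_k\Pr(S_k>t)\le q$. Define
$$y_i=\frac{\sum_{k\ge i}c_k\mathbb E(R_k\mathbf 1\{S_k>t^*\})}{\sum_{k\ge i}c_k\Pr(S_k>t^*)},\qquad\Delta_i=\sum_{k\ge i}c_k(R_k-y_i)\mathbf 1\{S_k>T\}.$$
Note that $|y_i|\le K^{3/2}$. Consider the subprobability density
$$g_0(y)=\sum_{i=1}^p\frac{2^{-i}}{2\lambda_i}\bigl(1+|y-y_i|/\lambda_i\bigr)^{-2}.$$
The chain rule and Gibbs' inequality give
$$I(O;Y^{(j)})\le\log2+\Pr(\mathcal E)\bigl\{\mathbb E[-\log g_0(Y)\mid\mathcal E]-h(Y\mid\mathcal G,O,\mathcal E)\bigr\}.$$
On $\mathcal E$ let $\iota=\min\mathcal H$. Then $Y-y_\iota=\Delta_\iota/\|c_{\mathcal H}\|_1$ and $\|c_{\mathcal H}\|_1\le m_\iota$. Keep only the term $i=\iota$ in $g_0(Y)$ and use (4). This gives
$$I(O;Y^{(j)})\le C+\mathbb E\,\mathbf 1_{\mathcal E}\Bigl\{\iota\log2+\log\frac{s_\iota}{\|c_{\mathcal H\cap A}\|_2}+2\log\frac{m_\iota}{\|c_{\mathcal H}\|_1}+2\log\Bigl(1+\frac{|\Delta_\iota|}{s_\iota}\Bigr)\Bigr\}.\tag{5}$$

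*Step 3: the first three terms in (5).* Let $\iota^*$ be the first $k\in A$ with $B_k=1$, or $p+1$ if there is none. Then $\Pr(\iota^*>x)\le(1-1/K)^{\lfloor x/2\rfloor}$. On $\mathcal E$ we have $\iota\le\iota^*$ and $\iota\in\mathcal H\cap A$. This bounds the first term.

We claim that, for any $\alpha_1\ge\dots\ge\alpha_p>0$,
$$\mathbb E\,\mathbf 1_{\mathcal E}\frac{\sum_{k\ge\iota}\alpha_k}{\sum_{k\in\mathcal H\cap A}\alpha_k}\le\mathbb E\iota^*+4K.\tag{6}$$
The indices $\iota\le k<\iota^*$ contribute at most $\iota^*$ to the ratio. Each $k>\iota^*$ outside $A$ has $k-1\in A$ and $\alpha_k\le\alpha_{k-1}$. So, with $\Sigma=\sum_{k\in A}\alpha_kB_k$, the remaining indices contribute at most
$$2\sum_{k\in A,\ k\ge\iota^*}\alpha_k/\Sigma .$$
For $k\in A$ put $\Sigma_k=\Sigma-\alpha_kB_k$. If $k\ge\iota^*$, then $\Sigma\ge\alpha_{\iota^*}\ge\alpha_k$, and hence $\Sigma\ge(\Sigma_k+\alpha_k)/2$. Since $B_k$ is independent of $\Sigma_k$,
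$$\sum_{k\in A}\mathbb E\frac{\alpha_k}{\Sigma_k+\alpha_k}\le K\,\mathbb E\sum_{k\in A}\frac{\alpha_kB_k}{\Sigma_k+\alpha_k}\le K .$$
This proves (6). Taking $\alpha_k=c_k^2$ and $\alpha_k=c_k$ bounds the second and third terms.

*Step 4: the last term in (5).* Let $u>0$ and work on $\mathcal E$. If $T>t^*+u$, more than $q$ ratios exceed $t^*+u$, although their expected number is at most $q-pu/K$. If $T<t^*-u$, then $t^*>0$ and $\sum_k\Pr(S_k>t^*)=q$. In that case at most $q$ ratios exceed $t^*-u$, although their expected number is at least $q+pu/K$. By Chebyshev's inequality,
$$\Pr(\mathcal E,\ |T-t^*|>u)\le K^2/(pu^2).$$

Let $\Delta_i^*$ be $\Delta_i$ with $t^*$ in place of $T$. It has mean zero and variance at most $Cs_i^2$. On $\mathcal E\cap\{|T-t^*|\le u\}$,
$$|\Delta_i-\Delta_i^*|\le\sum_{k\ge i}c_k(bD_k+|y_i|)\mathbf 1\{S_k\in[0,b],\ |S_k-t^*|\le u\}.$$
By Assumption 2, the right side has expectation at most $Cum_i\le Cu\sqrt p\,s_i$.

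Take $u=x/\sqrt p$ with $x\ge1$. Markov's and Chebyshev's inequalities give $\Pr(\mathcal E,\ |\Delta_i|>2x^3s_i)\le C/x^2$ for each $i$. A union bound over $i\le x$ then gives
$$\Pr(\mathcal E,\ |\Delta_\iota|>2x^3s_\iota)\le\Pr(\iota^*>x)+C/x\le C/x .$$
This tail bound controls the logarithmic moment in (5). ∎

*Proof of Theorem 1.* Take $j=p$, $A=\{1,\dots,p\}$ and $\eta=1$. Then $\widetilde X$ is a function of $O$. Conditioning also on $\mathbf 1_{\mathcal E}$ and using Jensen's inequality,
$$\mathcal B(Y)\le\sum_k\mathbb E\|\mathbb E(\varepsilon_k\mid Y^{(p)})\|^2+\sum_k\mathbb E(\|\varepsilon_k\|^2\mathbf 1_{\mathcal E^c}).$$
Lemmas 1 and 2 bound the first sum. The returns are sub-Gaussian and the curves are bounded, so $\mathbb E\|\varepsilon_k\|^4\le C$. By Cauchy–Schwarz the second sum is at most $Cpe^{-p/C}$, which is bounded. ∎

### A.3. Proof of Theorem 2

We use three standard facts. Let $\gamma$ denote standard Gaussian measure on $\mathbb R^p$.

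- *Ehrhard's inequality* (Ehrhard, 1983). For nonempty convex sets $B,B'$ and $t\in[0,1]$,
$$\Phi^{-1}\gamma(tB+(1-t)B')\ge t\,\Phi^{-1}\gamma(B)+(1-t)\,\Phi^{-1}\gamma(B').$$
- *The shift inequality.* If $0<\gamma(B)<1$, then $x\mapsto\Phi^{-1}\gamma(B+x)$ is $1$-Lipschitz. This follows from the Neyman–Pearson lemma.
- *Poincaré inequalities* (Boucheron, Lugosi and Massart, 2013, Chapter 3). An $\ell$-Lipschitz function has variance at most $\ell^2$ under $\gamma$. A convex $\ell$-Lipschitz function of independent variables in $[0,1]$ also has variance at most $\ell^2$.

Ehrhard's inequality makes $y\mapsto\Phi^{-1}\gamma(f\le y)$ concave for convex $f$. Paouris and Valettas (2018) used this to prove deviation inequalities. Here it bounds a conditional density.

We also need a variance bound. Let $W_k=a_k+\nu_kZ_k$, where the $\nu_k\in[0,\bar\sigma]$ and the standard normals $Z_k$ are all independent. If $g$ is $\ell$-Lipschitz and convex or concave, then
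$$\operatorname{Var}g(W)\le2\bar\sigma^2\ell^2.\tag{7}$$
Indeed, the first Poincaré inequality bounds $\operatorname{Var}\{g(W)\mid\nu\}$ by $\bar\sigma^2\ell^2$. The map $\nu\mapsto\mathbb E\{g(W)\mid\nu\}$ is $\ell$-Lipschitz and convex or concave, so the second bounds its variance by the same amount.

**Part (a).**

*Step 1: isolating Gaussian noise.* Put $\delta=\eta/\sqrt2$. Given $\widetilde X$, the returns are independent Gaussians with variances $\sigma_k^2\eta^2/(\sigma_k^2+\eta^2)\ge\delta^2$. On an enlarged probability space we may therefore write $R=W+\delta Z'$, where $Z'$ is standard Gaussian and independent of $(W,\widetilde X)$.

Comparing characteristic functions given the curves shows that $W$ has the form required in (7), with $\nu_k^2=\sigma_k^2-\delta^2$. By data processing, $I(\widetilde X;Y)\le I(W;Y)$.

*Step 2: a conditional density bound.* Since $Y$ has a density, $f$ is nonconstant. For $y>\inf f$ the quantity
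$$\Psi(y,x)=\Phi^{-1}\Pr\{f(x+\delta Z')\le y\}$$
is finite. It is jointly concave by Ehrhard's inequality, and it is $1/\delta$-Lipschitz in $x$.

The laws of $R$ and $x+\delta Z'$ are equivalent, so $Y$ has a density $g(y\mid x)$ given $W=x$. For $y'>\inf f$ and almost every $y>y'$, concavity yields
$$g(y\mid x)\le\phi(\Psi(y,x))\,\frac{\Psi(y,x)-\Psi(y',x)}{y-y'}\le\frac{1+\Psi(y',x)_-}{y-y'}.\tag{8}$$

*Step 3: a reference density on the logarithmic scale.* For $i\ge1$ choose $y_i$ with $\Pr(Y\le y_i)=2^{-i}$, and put $y_0=\infty$. Each $y_i$ exceeds $\inf f$. Define $J$ by $y_J<Y\le y_{J-1}$, so that $\Pr(J=i)=2^{-i}$. Let $s$ be the standard deviation of $Y$, and let $L=9+\log_+\Gamma$. The function
$$g_0(y)=\frac{2^{-i}}{2L(y-y_i)}\exp\Bigl\{-\frac1L\Bigl|\log\frac{y-y_i}{s}\Bigr|\Bigr\},\qquad y_i<y\le y_{i-1},$$
has integral at most one. Hence $I(W;Y)\le\mathbb E\log\{g(Y\mid W)/g_0(Y)\}$. When we apply (8) with $y'=y_J$, the factor $Y-y_J$ cancels, and
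$$I(W;Y)\le\log(8L)+\frac1L\,\mathbb E\Bigl|\log\frac{Y-y_J}{s}\Bigr|+\mathbb E\log\{1+\Psi(y_J,W)_-\}.\tag{9}$$

*Step 4: the middle term in (9).* Chebyshev's inequality gives $\mathbb EY-y_i\le2^{i/2}s$. Thus $\mathbb E(Y-y_J)\le3s$, and the positive part of the logarithm has mean at most $3$.

The density of $Y$ is at most $\Gamma/s$. So for $t\ge0$,
$$\Pr(Y-y_J\le se^{-t})\le\sum_{i\ge1}\min(2^{-i},\Gamma e^{-t})\le3\sqrt\Gamma\,e^{-t/2}.$$
The negative part therefore has mean at most $\log_+\Gamma+6$. The middle term in (9) is at most $1$.

*Step 5: the last term in (9).* Put $\Psi_i=\Psi(y_i,W)$ and $d=2\bar\sigma/\eta\ge2$. By (7), $\operatorname{Var}\Psi_i\le d^2$. Since $\mathbb E\Phi(\Psi_i)=2^{-i}$ and $\Phi(-2^{i/2})\le2^{-i-1}$,
$$\Pr(\Psi_i\ge-2^{i/2})\ge2^{-i-1}.$$
Chebyshev's inequality now gives $\mathbb E\Psi_i\ge-2^{i/2}-d\,2^{(i+1)/2}$, and so $\mathbb E(\Psi_i)_-\le3d\,2^{i/2}$. Applying Jensen's inequality conditionally on $J=i$, the last term in (9) is at most
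$$\sum_{i\ge1}2^{-i}\log\bigl(1+3d\,2^{3i/2}\bigr)\le\log d+C .$$

We have shown that $I(\widetilde X;Y)\le\log L+\log(\bar\sigma/\eta)+C_0$. Lemma 1 gives the stated inequality. The choice $\eta^2=\underline\sigma^2/\log\log\Gamma$ gives its asymptotic form.

**Part (b).** The function $f$ in (2) is convex and $\Gamma_0/\sqrt p$-Lipschitz. By (7), the standard deviation of $Y$ is at most $\sqrt2\,\bar\sigma\Gamma_0/\sqrt p$.

Write $R=W_0+\underline\sigma Z'$, with $Z'$ standard Gaussian and independent of $W_0$. Let $\bar Z'$ be the mean of the coordinates of $Z'$. Since $f(r+t\mathbf 1)=f(r)+t$,
$$Y=\underline\sigma\bar Z'+f\bigl(W_0+\underline\sigma(Z'-\bar Z'\mathbf 1)\bigr).$$
The two summands are independent. So $Y$ has density at most $\sqrt{p/(2\pi)}/\underline\sigma$. Multiplying the two bounds proves the claim. Every long only portfolio has $\|\omega\|_2\le1$, so $\Gamma_0=\sqrt p$ is always admissible.

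**Part (c).** The upper bounds follow from (a) and (b). The lower bounds follow from Proposition 1 and (b), with $\Gamma=\sqrt p$ for the second statement. ∎

### A.4. Proof of Theorem 3

Order the assets by capitalization. Let $j=\lceil C_1\log(np)\rceil$, with $C_1=C_1(K,b)$ sufficiently large. If $j\ge p$, the hypothesis of (a) fails for large $C$, and (b) follows from $\sum_k|\pi_k-\pi_k'|\le j\le C\sqrt{np}$. So assume $j<p$. Lemma 2 then gives $\Pr(\mathcal E^c)\le1/(np)$.

Put $I_k=I(\xi_k;Y^{(j)}\mid F)$. Apply Lemma 2 twice: once with $A$ consisting of $1,\dots,j$ and all odd indices, and once with the even indices instead. In each case, conditional independence and the chain rule give
$$\sum_{k\notin A}I_k\le I\bigl((\xi_k)_{k\notin A};Y^{(j)}\mid F\bigr)\le C.$$
Hence $\sum_{k>j}I_k\le C$.

Modify each rule to reject whenever $\mathcal E$ fails on some day. Write $\tilde\pi_k$ and $\tilde\pi_k'$ for the resulting retention probabilities. The modification lowers each probability by at most $1/p$. The modified rule sees the target only through $Y^{(j)}$, so the Kullback–Leibler divergence between its input for asset $k$ and its input for the twin is $nI_k$.

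By data processing and Pinsker's inequality,
$$\tilde\pi_k\log\frac{\tilde\pi_k}{e\tilde\pi_k'}\le\mathrm{KL}\bigl(\mathrm{Ber}(\tilde\pi_k)\,\|\,\mathrm{Ber}(\tilde\pi_k')\bigr)\le nI_k,\qquad|\tilde\pi_k-\tilde\pi_k'|\le\sqrt{nI_k/2}.$$

For (a), put $\widetilde N=\sum_{k>j}\tilde\pi_k$. Then $\widetilde N\ge N-j-1\ge N/2$. The log-sum inequality gives $\widetilde N\log\{\widetilde N/(eN')\}\le Cn$. This proves (a) when $N>6N'$, and otherwise (a) is trivial.

For (b), Cauchy–Schwarz gives
$$\sum_k|\pi_k-\pi_k'|\le j+1+\Bigl(\frac{np}{2}\sum_{k>j}I_k\Bigr)^{1/2}\le C\sqrt{np}.$$

Finally, suppose $N\ge p/2$ and $N'\le\sqrt p$. If the hypothesis of (a) holds, then $n\ge p\log p/C$ for large $p$. If it fails, then $n\ge e^{p/(2C)}/p$, which is larger still. ∎
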